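# A SHORT DERIVATION OF THE LIMITING EMPIRICAL DISTRIBUTION FUNCTION OF THE EIGENVALUES OF A MULTIVARIATE F MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the known limit law for the eigenvalues of the central multivariate F matrix $nS_1S_2^{-1}/m$. Here $S_1$ and $S_2$ are independent $p\times p$ Wishart matrices, and $p/m\to y\in[0,\infty)$, $p/n\to z\in[0,1)$ with $y+z>0$. Each coefficient of the polynomial $\det(S_2+\tau S_1)$ is a sum of identically distributed squared minors, so by convexity it stays within a power of $p$ of its expectation. The limit is then found by locating the largest term of a sum of binomial coefficients. The proof gives almost sure convergence, the density, the mass at zero and the moments of the limit.

**Keywords and Phrases:** Cauchy–Binet formula, empirical distribution function, large dimensional random matrices, multivariate F matrix, Wachter distribution.

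## 1. INTRODUCTION

The classical tests of multivariate analysis of variance, and the tests comparing two covariance matrices, depend on the data through the eigenvalues of an F matrix. When the dimension is comparable to the degrees of freedom, their first-order behavior is governed by the limit of the empirical distribution function (e.d.f.) of these eigenvalues. For a $p\times p$ matrix with real eigenvalues, the e.d.f., or spectral distribution, gives mass $1/p$ to each eigenvalue.

Let $S_1$ and $S_2$ be independent $p\times p$ central Wishart matrices with identity covariance and with integer degrees of freedom $m=m(p)$ and $n=n(p)$. Let $F_p$ be the e.d.f. of $nS_1S_2^{-1}/m$. Throughout the paper, $p\to\infty$ and

$$
p/m\to y\in[0,\infty),\qquad p/n\to z\in[0,1),\qquad y+z>0. \tag{1.1}
$$

Put $r=1/\max(1,y)$. The limit $F_{y,z}$ of $F_p$ has mass $1-r$ at zero, and on $(0,\infty)$ it has the density

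$$
f(x)=\begin{cases}\dfrac{(1-z)\sqrt{(x-a)(b-x)}}{2\pi x(y+zx)}, & a<x<b,\\[2mm] 0, & \text{otherwise,}\end{cases} \tag{1.2}
$$

where

$$
a=\Big(\frac{1-h}{1-z}\Big)^2,\qquad b=\Big(\frac{1+h}{1-z}\Big)^2,\qquad h=\sqrt{y+z-yz}.
$$

Wachter (1980) found this law in the equivalent form for $S_1(S_1+S_2)^{-1}$. Silverstein (1985) and Bai, Yin and Krishnaiah (1984) derived (1.2) for $y>0$ and $0<z<1$. Both start from the limit theorem and moment formula of Yin and Krishnaiah (1983) for products of random matrices, as applied to the F matrix by Yin, Bai and Krishnaiah (1983). The treatment in Bai and Silverstein (2010, Chapter 4) also specializes a theorem on products.

Other derivations are available. The free probability approach (see Collins (2005)) rests on asymptotic freeness. Dette and Nagel (2009) and Trinh (2016) start from the tridiagonal model of Killip and Nenciu (2004). The resolvent method, given in a very short form for one covariance matrix by Yaskov (2016), needs concentration of traces, concentration of quadratic forms and rank-one perturbation bounds. For the F matrix it must also deal with $S_2^{-1}$. Several of these methods extend to nonnormal populations, which are not considered here.

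The present proof uses no earlier limit theorem for random matrices, no joint eigenvalue density, no bound on extreme eigenvalues and no evaluation of an integral against (1.2). Its only distributional input is that a squared Gaussian determinant is a product of independent chi-square variables. All values of $y$ and $z$ in (1.1) are treated together.

Two of the ideas have precedents. First, minor expansions and Jensen's inequality are used to bound expected log-determinants in work on channel capacity; see Grant (2002) and Zhang, Cui and Li (2005). Second, the exponential growth of the coefficients of polynomials with nonpositive zeros determines the limiting distribution of those zeros. This principle goes back to Van Assche, Fano and Ortolani (1987), and general forms are due to Arizmendi, Fujie, Perales and Ueda (2024) and Jalowy, Kabluchko and Marynych (2025a). Lemma 2.2 is an instance of it, proved directly.

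The closest earlier results are the following. Dette and Nagel (2009) compare the eigenvalues with the zeros of a Jacobi polynomial, by means of the tridiagonal model. Up to a change of variable, that polynomial is the expectation of (2.1) below. Jalowy, Kabluchko and Marynych (2025b, Section 6) deduce the growth of the coefficients of the characteristic polynomial of a covariance matrix from the Marchenko–Pastur law. Here the coefficients are estimated first, and the limit law is the consequence. I have not found this route in the literature.

Section 2 contains two lemmas, and Section 3 deduces the limit law from them. The moments are not needed for the derivation and are computed in Section 4.

## 2. PRELIMINARIES

We take $p$ so large that $n\ge p\ge3$, and put $q=\min(p,m)$, so that $q/p\to r$. The matrices for different $p$ may depend on one another in any way. Since $S_1$ has rank $q$ almost surely, we may define random variables $Z_0,\dots,Z_q$ by

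$$
\det(S_2+\tau S_1)=p!\sum_{k=0}^{q}\binom mk\binom n{p-k}Z_k\,\tau^k. \tag{2.1}
$$

**Lemma 2.1.** *With probability one, for all sufficiently large $p$,*

$$
p^{-12}\le Z_k\le p^{3}\qquad(0\le k\le q). \tag{2.2}
$$

*Proof.* For fixed $p$, write $S_1=XX'$ and $S_2=YY'$, where $X:p\times m$ and $Y:p\times n$ have independent $N(0,1)$ entries. Apply the Cauchy–Binet formula to the matrix $(\sqrt\tau X,\ Y)$. It shows that $Z_k$ is the arithmetic mean of the variables $D^2/p!$, where $D$ runs over the $\binom mk\binom n{p-k}$ determinants formed from $k$ columns of $X$ and $p-k$ columns of $Y$.

Each $D^2$ is the product of the squared distances of its columns from the span of the preceding columns. Hence each $D^2/p!$ has the distribution of

$$
\Delta=\prod_{j=1}^p\frac{\chi_j^2}{j},
$$

with independent factors. In particular $E\Delta=1$. The expectation $E(\chi_j^2/j)^{-1/4}$ is finite for $j=1,2$. For $j\ge3$ it is at most $\{E(j/\chi_j^2)\}^{1/4}=\{j/(j-2)\}^{1/4}$. The product of these bounds telescopes, so $E\Delta^{-1/4}=O(p^{1/2})$.

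The function $\varphi(x)=x+x^{-1/4}$ is convex on $(0,\infty)$. Its value at an arithmetic mean is at most the mean of its values, and therefore

$$
E\varphi(Z_k)\le E\varphi(\Delta)=O(p^{1/2})
$$

uniformly in $k$. No independence between the minors is needed. By Markov's inequality, the probability that $\varphi(Z_k)>p^3$ for some $k\le q$ is $O(p^{-3/2})$. The Borel–Cantelli lemma now gives (2.2). ∎

Everything that follows is deterministic. We fix a sample point at which (2.2) holds for all large $p$.

The function

$$
\rho(v)=\frac{(1-v)(1-yv)}{v(1-z+zv)}
$$

decreases continuously and strictly from $\infty$ to $0$ on $(0,r)$. For $t>0$, let $u(t)$ be the unique point of $(0,r)$ with

$$
t\,\rho(u(t))=1. \tag{2.3}
$$

Then $u(t)\to0$ as $t\to0$, and $u(t)\to r$ as $t\to\infty$.

**Lemma 2.2.** *For every $t>0$,*

$$
U_p(t):=\int\frac{tx}{1+tx}\,dF_p(x)\longrightarrow u(t).
$$

*Proof.* The eigenvalues $\lambda_1,\dots,\lambda_p$ of $nS_1S_2^{-1}/m$ are nonnegative, because this matrix is similar to $nS_2^{-1/2}S_1S_2^{-1/2}/m$. Taking $\tau=tn/m$ in (2.1) gives

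$$
\det S_2\,\prod_{i=1}^p(1+t\lambda_i)=p!\sum_{k=0}^q w_kZ_k,\qquad w_k=\binom mk\binom n{p-k}\Big(\frac{tn}{m}\Big)^k. \tag{2.4}
$$

Take logarithms, differentiate in $t$, and multiply by $t/p$. The result is

$$
U_p(t)=\frac{\sum_k (k/p)\,w_kZ_k}{\sum_k w_kZ_k}. \tag{2.5}
$$

Thus $U_p(t)$ is a weighted average of the numbers $k/p$, and it suffices to show that the weights concentrate near $u=u(t)$. The ratio

$$
\frac{w_{k+1}}{w_k}=\frac{tn}{m}\cdot\frac{(m-k)(p-k)}{(k+1)(n-p+k+1)}\qquad(0\le k<q)
$$

decreases in $k$. It tends to $t\rho(v)$ when $k/p\to v\in(0,r)$.

Take $\varepsilon>0$ so small that $u\pm\varepsilon\in(0,r)$. Then $t\rho(u+\varepsilon)<1<t\rho(u-\varepsilon)$. Hence there is a $\theta\in(0,1)$ such that, for large $p$,

$$
w_{k+1}\le\theta w_k\ \ \text{if } k\ge(u+\varepsilon)p,\qquad\quad w_k\le\theta w_{k+1}\ \ \text{if } k\le(u-\varepsilon)p.
$$

It follows that $w_k\le\theta^{\varepsilon p-1}\max_jw_j$ whenever $|k/p-u|>2\varepsilon$. By (2.2), every $Z_k$ is at most $p^3$, and the denominator of (2.5) is at least $p^{-12}\max_jw_j$. Therefore

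$$
|U_p(t)-u|\le2\varepsilon+(p+1)\,p^{15}\,\theta^{\varepsilon p-1}.
$$

Let $p\to\infty$ and then $\varepsilon\to0$. ∎

## 3. DERIVATION OF THE LIMITING SPECTRAL DISTRIBUTION

We use the Stieltjes inversion formula. It states that if $\mu$ is a probability measure on the line, $s(\zeta)=\int(x-\zeta)^{-1}d\mu(x)$, and $\alpha<\beta$ are not atoms of $\mu$, then

$$
\mu((\alpha,\beta))=\lim_{\eta\downarrow0}\frac1\pi\int_\alpha^\beta\operatorname{Im}s(x+i\eta)\,dx. \tag{3.1}
$$

**Theorem 3.1.** *Let $S_1,S_2$ be the independent central Wishart matrices of Section 1, and assume (1.1). With probability one, for every real $x$,*

$$
F_p(x)\longrightarrow F_{y,z}(x)=(1-r)\,I_{[0,\infty)}(x)+\int_{-\infty}^xf(v)\,dv,
$$

*where $f$ is given by (1.2). The mass at zero is thus $1-1/y$ if $y>1$, and $0$ otherwise.*

*Proof.* Regard the $F_p$ as probability measures on the compact interval $[0,\infty]$. By Helly's selection theorem, they converge weakly if all subsequential limits coincide. Let $\mu$ be such a limit. Lemma 2.2 gives

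$$
\int_{[0,\infty]}\frac{tx}{1+tx}\,d\mu(x)=u(t)\qquad(t>0), \tag{3.2}
$$

where the integrand equals $1$ at $x=\infty$. Letting $t\to0$ gives $\mu(\{\infty\})=0$. Letting $t\to\infty$ gives $\mu(\{0\})=1-r$.

To find $\mu$ on $(0,\infty)$, put

$$
g(\zeta)=\int\frac{x}{x-\zeta}\,d\mu(x)=1+\zeta s(\zeta).
$$

This function is analytic off $[0,\infty)$, and (3.2) says that $g(-1/t)=u(t)$. By (2.3), $\rho(g(\zeta))=-\zeta$ for $\zeta<0$; that is,

$$
(y+z\zeta)\,g^2-\{1+y-(1-z)\zeta\}\,g+1=0. \tag{3.3}
$$

By analyticity, (3.3) holds in the upper half-plane as well. Its discriminant is

$$
(1-z)^2\zeta^2-2(1+h^2)\zeta+(1-y)^2=(1-z)^2(\zeta-a)(\zeta-b),
$$

where we used $1-h^2=(1-y)(1-z)$. At a real point $\zeta=x>0$, the two roots of (3.3) therefore have imaginary parts $\pm\pi xf(x)$.

Let $0<\alpha<\beta$. The leading coefficient of (3.3) is bounded away from zero for $\zeta=x+i\eta$ with $\alpha\le x\le\beta$ and $0<\eta\le1$. So $g$ and $s=(g-1)/\zeta$ are bounded there. As $\eta\downarrow0$, every limit point of $g(x+i\eta)$ is a root of (3.3) at $x$, and hence every limit point of $\operatorname{Im}s(x+i\eta)$ is $\pm\pi f(x)$. Since $\operatorname{Im}s>0$, the limit is $\pi f(x)$. By (3.1) and bounded convergence, $\mu$ has density $f$ on $(0,\infty)$.

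Thus $\mu$ has distribution function $F_{y,z}$, and $F_p(x)\to F_{y,z}(x)$ for every $x\ne0$. Finally, (2.4) has degree $q$ in $t$, so exactly $q$ eigenvalues are nonzero. Hence $F_p(0)=1-q/p\to1-r$. ∎

## 4. MOMENTS OF THE LIMITING SPECTRAL DISTRIBUTION

Equation (2.3) also yields the moment formula (3.7) of Bai, Yin and Krishnaiah (1984). We use Lagrange's inversion formula. It states that if a power series $M$ without constant term satisfies $M(t)=t\,\psi(M(t))$, where $\psi$ is a power series with $\psi(0)\neq0$, then the coefficient of $t^k$ in $M$ is $1/k$ times the coefficient of $v^{k-1}$ in $\psi(v)^k$.

**Corollary 4.1.** *For $y,z$ as in (1.1) and $k\ge1$, the $k$-th moment of $F_{y,z}$ is*

$$
E_k=\sum_{j=0}^{k-1}\frac{z^j}{(1-z)^{k+j}}\sum_{\ell=0}^{k-1-j}\binom k\ell\frac{(k+j-1)!}{j!\,(j+\ell+1)!\,(k-j-\ell-1)!}\,y^\ell. \tag{4.1}
$$

*Proof.* The support of $F_{y,z}$ is bounded, so $M(t)=\sum_{k\ge1}E_kt^k$ converges near zero. By (3.2), $u(t)=-M(-t)$ for small $t>0$. Substituting this in (2.3) gives the power series identity

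$$
M=t\,\frac{(1+M)(1+yM)}{1-z-zM}.
$$

Hence $kE_k$ is the coefficient of $v^{k-1}$ in $(1-z-zv)^{-k}(1+yv)^k(1+v)^k$. Taking $v^j$ from the first factor and $v^\ell$ from the second, we get

$$
kE_k=\sum_{j+\ell\le k-1}\binom{k+j-1}{j}\frac{z^j}{(1-z)^{k+j}}\binom k\ell y^\ell\binom{k}{k-1-j-\ell},
$$

which is (4.1). ∎
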